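\documentclass[11pt,runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{The Complexity of Reconstructing a Tree or a Threshold Graph from Its Characteristic Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reconstruction from the Characteristic Polynomial}
\institute{}
\maketitle

\begin{abstract}
For trees and for threshold graphs, the characteristic polynomial can be computed with almost linearly many arithmetic operations. We study the inverse task, for which the two classes behave in opposite ways. It is NP-complete to decide whether a given polynomial is the characteristic polynomial of a tree. It is also NP-complete to decide whether a given tree is cospectral with a nonisomorphic tree, and counting the trees with a given characteristic polynomial is \#P-hard. Trees of diameter 8 suffice for all three results. In contrast, $O(n\log^2 n)$ arithmetic operations and comparisons (with FFT multiplication) recognize the characteristic polynomial of a threshold graph and recover the graph. Among the threshold graphs on $n$ vertices, the leading $O(\sqrt{n\log n})$ coefficients already identify the graph, and $\Omega(\sqrt{n/\log n})$ leading coefficients are needed in the worst case.

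\medskip\noindent\textbf{Keywords:} Characteristic Polynomial, Cospectral Trees, Threshold Graphs, NP-Completeness
\end{abstract}

\section{Introduction}

Let $G$ be a simple graph with $n$ vertices and adjacency matrix $A$. Its characteristic polynomial is $\chi(G,\lambda)=\det(\lambda I-A)$. Graphs with the same characteristic polynomial are called cospectral. F\"urer has shown that $O(n\log^2 n)$ arithmetic operations suffice to compute $\chi(G,\lambda)$ when $G$ is a tree \cite{FurerTree} or a threshold graph \cite{FurerThreshold}. The second result improves a quadratic algorithm of Jacobs, Trevisan and Tura \cite{JTT14}. We ask whether these computations can be run backwards. Given a polynomial, can we find a graph of the class that has this polynomial, or tell that there is none?

Uniqueness is well studied for both classes. Schwenk \cite{Schwenk} proved that almost every tree is cospectral with another tree. Lazzarin, M\'arquez and Tura \cite{LMT} proved that nonisomorphic threshold graphs are never cospectral. On the computational side, Borobia and Canogar \cite{BC} showed that it is NP-hard to recognize the real spectra of nonnegative matrices. Etesami and Haemers \cite{EH} studied NP-hard graph properties that are characterized by the spectrum, and raised the possibility that being determined by the spectrum is itself a hard property. We know of no earlier hardness result of this kind for trees.

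Our main result is that the inverse problem for trees is NP-complete. So unless $\mathrm{NP}=\mathrm{coNP}$, the characteristic polynomials of trees have no good characterization in the sense of Edmonds. The same holds for the trees that are determined by their spectrum among all trees. The proof turns a number partition problem into a polynomial whose trees correspond bijectively to the solutions. The main work is to show that there are no unintended trees. For threshold graphs, we invert the algorithm of \cite{FurerThreshold} at no extra asymptotic cost. We also strengthen the theorem of \cite{LMT} by determining, up to a logarithmic factor, how many leading coefficients it needs.

A polynomial is given by the list of all its coefficients. The hardness results refer to Turing machines and binary coefficients. For the algorithm, arithmetic operations and comparisons have unit cost, and $M(n)$ denotes the cost of multiplying polynomials of degree $n$. As in \cite{FurerThreshold}, the FFT gives $M(n)=O(n\log n)$. We write $J$ for a square matrix of ones and $\|\cdot\|$ for the spectral norm.

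Section 2 constructs the trees, and Section 3 proves the hardness results. Section 4 contains the algorithm for threshold graphs, and Section 5 treats their leading coefficients. Some open problems conclude the paper.

\section{The characteristic polynomial of a partition tree}

A \emph{partition instance} consists of integers $m\ge2$ and $t$, and a multiset $\{a_1,\dots,a_N\}$ of integers with $2\le a_i\le t$ and $\sum_i a_i=mt$. All numbers are written in unary. Note that $N\ge m$. A \emph{solution} splits the multiset into $m$ groups, each of sum $t$. The groups are unordered, and equal numbers are indistinguishable. We fix the parameters
\[ \nu=m(t+1),\qquad c=(6\nu)^9,\qquad Y=(30c)^2 . \]

Any $m$ groups of positive integers, each of sum $t$, define a \emph{partition tree} as follows.
\begin{itemize}
\item The root is adjacent to $m$ \emph{big} vertices, one for each group.
\item For every number $a$ in a group, a new \emph{connector} is adjacent to the big vertex of the group and to $a$ new \emph{small} vertices. Each of these small vertices receives $Y-a$ leaves, so that its degree is $Y+1-a$.
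\item Each big vertex receives as many leaves as are needed to make its degree $Y+c+1$.
\end{itemize}
A connector with its descendants is a tree familiar from the study of integral trees \cite{WS}. Its largest eigenvalue is $\sqrt Y$, whatever the value of $a$. This is why the spectrum will record the sum of each group, but not its members.

The $\nu$ big and small vertices form one side of the bipartition. For any $n$-vertex tree with a side of size $\nu$, let $B$ be the $\nu\times(n-\nu)$ matrix of adjacencies between the two sides. Then
\begin{equation}\label{eq:gram}
\chi(G,\lambda)=\lambda^{n-2\nu}\det\bigl((\lambda^2-Y)I-K\bigr),\qquad\text{where } K=BB^T-YI .
\end{equation}
The diagonal entry $K_{vv}$ is the degree of $v$ minus $Y$. For $u\ne v$, the entry $K_{uv}$ is 1 if $u$ and $v$ have distance two, and 0 otherwise. With the big vertices listed first, we write
\begin{equation}\label{eq:blocks}
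K=\begin{pmatrix} cI+P & Q\\ Q^T & R\end{pmatrix}.
\end{equation}
In a partition tree, $R$ is block diagonal, with an $a\times a$ block $J-aI$ for every number $a$. The rows of $Q$ are the indicator vectors of the groups. Therefore
\begin{equation}\label{eq:PQR}
P=J,\qquad QQ^T=tI,\qquad QR=0 .
\end{equation}
These equations give $Q(yI-R)^{-1}Q^T=(t/y)I$. Taking the Schur complement of $yI-R$, we obtain
\[ \det(yI-K)=\det(yI-R)\,\det\bigl((y-c-t/y)I-J\bigr). \]
The block $J-aI$ has the characteristic polynomial $y(y+a)^{a-1}$. So if the numbers in the groups are $a_1,\dots,a_N$, then $\det(yI-K)$ is equal to
\begin{equation}\label{eq:f}
f(y)=y^{N-m}\,(y^2-cy-t)^{m-1}\,\bigl(y^2-(c+m)y-t\bigr)\prod_{i=1}^N(y+a_i)^{a_i-1}.
\end{equation}
The tree has $\tr BB^T=\nu Y+\tr K$ edges, and $\tr K$ is the sum of the roots of $f$. We therefore define
\[ n=1+\nu Y+m(c+1)-\sum_{i=1}^N a_i(a_i-1),\qquad p(\lambda)=\lambda^{n-2\nu}f(\lambda^2-Y). \]
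The polynomial $p$ is defined whether or not the instance has a solution, and it can be computed in polynomial time.

\begin{lemma}\label{lem:complete}
The partition tree of every solution has diameter 8 and characteristic polynomial $p$. Different solutions give nonisomorphic trees.
\end{lemma}
\begin{proof}
The polynomial has just been computed. The tree has depth 4 in each of the $m\ge2$ branches of big vertices. Thus its diameter is 8, and the root is its center. The groups can then be read off from the degrees of the connectors. \qed
\end{proof}

\section{Recognizing the Characteristic Polynomial of a Tree}

We now prove the converse of Lemma~\ref{lem:complete}.

\begin{theorem}\label{thm:sound}
Every connected graph with characteristic polynomial $p$ is the partition tree of a solution.
\end{theorem}
\begin{proof}
Let $G$ be such a graph. The coefficient of $\lambda^{n-2}$ shows that $G$ has $n-1$ edges, so $G$ is a tree. By (\ref{eq:f}), $m$ roots of $f$ lie in $[c,c+\nu]$, and the others lie in $[-\nu,0]$. In particular, $G$ has exactly $2\nu$ nonzero eigenvalues, and each of them satisfies $|\lambda^2-Y|\le2c$.

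\medskip\noindent\emph{Step 1: One side of $G$ has $\nu$ vertices.}
The rank of the adjacency matrix of a tree is twice the size of a maximum matching \cite{CDS}. By K\H{o}nig's theorem, $G$ has a vertex cover $H$ of size $\nu$, and each vertex of $H$ is matched to a vertex outside $H$. The vertices outside $H$ have degree at most $\nu$.

Let $d_v$ be the degree of $v$. For an edge $\{u,v\}$ of a tree, we have $(A^3)_{uv}=d_u+d_v-1$. Hence
\[ |d_u+d_v-1-Y|\le\|A^3-YA\|\le 2c\sqrt{Y+2c}\le 3c\sqrt Y=Y/10 . \]
Applied to the matching edges, this gives $d_v\ge 0.9Y-\nu\ge0.8Y$ for all $v\in H$. By the same inequality, no two vertices of $H$ are adjacent. So $H$ is a side of the bipartition. By (\ref{eq:gram}), its matrix $K$ has the characteristic polynomial $f$.

\medskip\noindent\emph{Step 2: The number $c$ can be treated as a variable.}
The off-diagonal part of $K$ has norm less than $\nu$. By Weyl's inequality, the sorted diagonal entries of $K$ are within $\nu$ of the sorted roots of $f$. Call the $m$ vertices with the largest diagonal entries big, and the other $mt$ vertices of $H$ small. Define $P$, $Q$ and $R$ by (\ref{eq:blocks}). Then $K=K_0+c\Pi$, where $\Pi$ is the coordinate projection onto the big vertices, and $K_0$ is an integer matrix with $\|K_0\|\le3\nu$.

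We compare $K_0$ with a matrix $K_0^*$ that exists even if the instance has no solution. Its blocks are $P^*=J$, $Q^*=(\sqrt t\,I,\;0)$, and a diagonal matrix $R^*$. The diagonal of $R^*$ consists of $N$ zeros, followed by $a_i-1$ copies of $-a_i$ for every $i$. These blocks satisfy (\ref{eq:PQR}), and $\|K_0^*\|\le3\nu$. So for a variable $x$, the characteristic polynomial of $K_0^*+x\Pi$ is (\ref{eq:f}) with $x$ in place of $c$. It follows that for $1\le k\le8$, the difference
\[ \tr(K_0+x\Pi)^k-\tr(K_0^*+x\Pi)^k \]
is an integer polynomial in $x$ that vanishes at $x=c$. Its coefficients have absolute value at most $2\cdot2^8\nu(3\nu)^8<c$. A nonzero integer root of a nonzero integer polynomial divides the lowest nonzero coefficient. Therefore these eight polynomials are zero.

\medskip\noindent\emph{Step 3: The blocks of $K$.}
By Step 2, the power series
\[ \Phi(s,\xi)=-\log\det(I-sK_0-\xi\Pi)=\sum_{k\ge1}\frac1k\tr(sK_0+\xi\Pi)^k \]
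agrees with the corresponding series for $K_0^*$ in all terms of total degree at most 8. Put
\[ W(s)=sP+\sum_{i\ge2}s^i\,QR^{i-2}Q^T . \]
The Schur complement of $I-sR$ is $(1-\xi)I-W(s)$, and so
\[ \Phi(s,\xi)=-\log\det(I-sR)-m\log(1-\xi)+\sum_{r\ge1}\frac{\tr W(s)^r}{r(1-\xi)^r}. \]
For $1\le\delta\le4$, the coefficient of $s^\delta$ is a polynomial of degree at most 4 in $1/(1-\xi)$. The two such polynomials for $K_0$ and $K_0^*$ agree modulo $\xi^5$, so they are equal. For $K_0^*$, the series $W(s)$ is $sJ+s^2tI$. We conclude that
\[ \tr W(s)^r\equiv\tr(sJ+s^2tI)^r\pmod{s^5}\qquad\text{for all } r\ge1 . \]

Take $r=1$. The coefficient of $s^4$ gives $\tr QR^2Q^T=0$. As $R$ is symmetric, this means $QR=0$. The coefficient of $s^2$ gives $\tr QQ^T=mt$. For $r=2$, the coefficient of $s^4$ now gives $\tr(QQ^T)^2=mt^2$. Hence $\tr(QQ^T-tI)^2=0$, and $QQ^T=tI$.

Finally, the coefficient of $s^r$ gives $\tr P^r=m^r$ for $r\le4$. Thus $\tr P^2(P-mI)^2=0$ and $\tr P=m$. So $P$ is positive semidefinite of rank one.

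\medskip\noindent\emph{Step 4: The shape of $G$.}
The matrix $Q$ has entries 0 and 1, it has $mt$ columns, and $QQ^T=tI$. Its rows are therefore the indicator vectors of a partition of the small vertices into $m$ sets of size $t$. In other words, every small vertex $u$ has exactly one big vertex at distance two. Call their common neighbor the connector of $u$. A connector is adjacent to only one big vertex.

The off-diagonal entries of $R$ are nonnegative. So $QR=0$ implies that two small vertices at distance two belong to the same big vertex. In a tree, three vertices with pairwise distance two have a common neighbor. Hence two small vertices have distance two if and only if they have the same connector. It follows that all neighbors of a small vertex, except its connector, are leaves. It also follows that $R$ is block diagonal with one block for each connector. The off-diagonal entries of a block are 1, and its row sums are 0 because $QR=0$. So a block of order $a$ is $J-aI$.

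A path that goes from a big vertex through a connector can only continue to a small vertex and a leaf. Since $G$ is connected and $m\ge2$, every big vertex must have another big vertex at distance two. Thus no row of $P$ is zero. As $P$ is a positive semidefinite integer matrix of trace $m$, all its diagonal entries are 1. As it has rank one and no negative entries, $P=J$. So the big vertices have a common neighbor, which we take as the root. Their remaining neighbors are connectors and leaves.

The degrees of the big and small vertices are given by the diagonal of $K$. We have shown that $G$ is the partition tree of some groups with numbers $a'_1,\dots,a'_{N'}$. Formula (\ref{eq:f}) applies to these numbers too, and yields
\[ y^{N'}\prod_i(y+a'_i)^{a'_i-1}=y^{N}\prod_i(y+a_i)^{a_i-1}. \]
Hence $N'=N$, and every $a\ge2$ occurs equally often in both multisets. The multisets are therefore equal, and the groups form a solution. \qed
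\end{proof}

It remains to encode a hard problem into partition instances. In 3-dimensional matching (3DM), we are given a set of triples from $[q]\times[q]\times[q]$, where $[q]=\{1,\dots,q\}$ and the three copies of $[q]$ are regarded as disjoint. A perfect matching is a set of triples that covers each of the $3q$ elements exactly once. Deciding its existence is NP-complete \cite{GJ}. We may assume that there are at least two triples and that every element lies in a triple. The next reduction is that of Garey and Johnson \cite[Sect.~4.2]{GJ}. We repeat it because we need it to preserve the number of solutions.

\begin{lemma}\label{lem:3dm}
From an instance of 3DM, one can compute in polynomial time a partition instance whose solutions correspond bijectively to the perfect matchings. The solution belonging to a given perfect matching can be computed in polynomial time.
\end{lemma}
\begin{proof}
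Let $m$ be the number of triples, $r=32q$ and $t=40r^4+15$. A triple $(i,j,k)$ contributes the number $10r^4-kr^3-jr^2-ir+8$. An element lying in $e$ triples contributes one actual number and $e-1$ equal dummy numbers, according to the following table.
\[
\begin{array}{l|l|l}
\text{element} & \ \text{actual} & \ \text{dummy}\\ \hline
i \text{ in the first coordinate} & \ 10r^4+ir+1 & \ 11r^4+ir+1\\
j \text{ in the second coordinate}\ & \ 10r^4+jr^2+2\ & \ 11r^4+jr^2+2\\
k \text{ in the third coordinate} & \ 10r^4+kr^3+4 & \ 8r^4+kr^3+4
\end{array}
\]
The total is $mt$. Every number lies strictly between $t/5$ and $t/3$, so a group of sum $t$ has four members. Modulo $r$, these must be 1, 2, 4 and 8. Reducing modulo $r^2$, $r^3$ and $r^4$ shows that they belong to one triple and its three elements. The coefficient of $r^4$ shows that the three element numbers are all actual or all dummy. The triples that are grouped with actual numbers form a perfect matching. Conversely, every perfect matching arises from exactly one solution. \qed
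\end{proof}

\begin{theorem}\label{thm:hard}
The following statements hold for trees, and also for trees of diameter 8.
\begin{enumerate}
\item[(a)] Deciding whether a given integer polynomial is the characteristic polynomial of a tree is NP-complete.
\item[(b)] Deciding whether a given tree is cospectral with a nonisomorphic tree is NP-complete.
\item[(c)] Counting the isomorphism classes of trees with a given characteristic polynomial is \#P-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
The problems in (a) and (b) are in NP, since characteristic polynomials and tree isomorphism are computable in polynomial time. By Lemmas~\ref{lem:complete} and~\ref{lem:3dm} and Theorem~\ref{thm:sound}, the isomorphism classes of trees with the polynomial $p$ correspond bijectively to the perfect matchings of a given 3DM instance. All these trees have diameter 8. This proves (a).

Counting the perfect matchings of a bipartite graph is \#P-hard \cite{Valiant}. Replacing each edge $(i,j)$ by the triple $(i,j,j)$ gives (c).

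For (b), we add one known perfect matching to a 3DM instance, using a ring of triples like the truth-setting component of \cite{GJ}. Number the coordinates modulo 3. For $i\in\mathbb Z_{6q}$, take a new element $e_i$ in coordinate $i$, and a triple $\{e_i,e_{i+1},g_i\}$ with $g_i$ in coordinate $i+2$. For even $i$, the $g_i$ run through the $3q$ old elements. For odd $i$, they are new elements, which we also cover by $q$ additional disjoint triples.

A perfect matching uses either all even or all odd triples of the ring. In the first case, it must be completed by the additional triples. In the second case, it must be completed by a perfect matching of the old instance. Now construct the partition tree that belongs to the first case. It is cospectral with a nonisomorphic tree if and only if the old instance has a perfect matching. \qed
\end{proof}

Theorem~\ref{thm:sound} was proved for all connected graphs. This gives the following extension.

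\begin{corollary}
Let $\mathcal C$ be any class of connected graphs that contains the trees of diameter 8. It is NP-hard to recognize the characteristic polynomials of graphs in $\mathcal C$. It is coNP-hard to decide whether a graph in $\mathcal C$ is determined by its spectrum among the graphs in $\mathcal C$. \qed
\end{corollary}

Examples are the connected graphs of clique-width at most 3 and the connected perfect graphs. Connectivity cannot be dropped from Theorem~\ref{thm:sound}. A connector of degree $d\ge3$ can be replaced by $\binom d2$ vertices of degree two, one for each pair of its neighbors. If we then delete $d-2$ leaves at each of these neighbors and add $\binom{d-1}2$ isolated vertices, neither $n$ nor $BB^T$ changes. So part (b) makes no claim about disconnected cospectral graphs.

\section{Reconstruction of a Threshold Graph}

We use the numbering of \cite{FurerThreshold}. For $b\in\{0,1\}^{n-1}$, the threshold graph $G_b$ has the vertex set $[n]$, and two vertices $i<j$ are adjacent if and only if $b_i=1$. Different sequences give nonisomorphic graphs. Let $w$ be the number of ones in $b$.

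Let $D_j$ be the characteristic polynomial of the subgraph induced by $[j]$, which is again a threshold graph. Put $x_j=\lambda+b_j$. In the leading submatrix of order $j+1$ of $\lambda I-A$, subtract row $j$ from row $j+1$, do the same with the columns, and expand along the last row. This gives the recurrence of \cite{FurerThreshold} in the form
\begin{equation}\label{eq:rec}
D_0=1,\qquad D_1=\lambda,\qquad D_{j+1}=2x_jD_j-x_j^2D_{j-1}.
\end{equation}
The first two statements of the next lemma are known (see \cite{JTT15}).

\begin{lemma}\label{lem:sign}
The graph $G_b$ has no eigenvalue in $(-1,0)$, and it has exactly $w$ negative eigenvalues. At $\lambda=-1/2$, the ratio $D_j/D_{j+1}$ is at least $2/3$ if $b_j=1$, and at most $-2/3$ if $b_j=0$.
\end{lemma}
\begin{proof}
Fix $\lambda\in(-1,0)$, and let $r_j=D_j/D_{j-1}$. Then $r_1=\lambda$ and $r_{j+1}=2x_j-x_j^2/r_j$. We show by induction that $r_j\le\lambda$ or $r_j\ge\lambda+1$. If $r_j$ has the sign of $x_j$, then $|x_j^2/r_j|\le|x_j|$. Otherwise both terms of $r_{j+1}$ have the sign of $x_j$. In either case, $r_{j+1}$ has the sign of $x_j$ and $|r_{j+1}|\ge|x_j|$, which completes the induction.

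Thus $D_n(\lambda)\ne0$. The $r_j$ are the pivots of $\lambda I-A$, and exactly $w$ of them are positive. So exactly $w$ eigenvalues are smaller than $\lambda$. For $\lambda=-1/2$, we also have $|r_{j+1}|\le1+\frac{1/4}{1/2}=3/2$. \qed
\end{proof}

To run a three-term recurrence backwards, we need two consecutive terms, but only $D_n$ is given. The missing term is supplied by the symmetry $\lambda\mapsto-1-\lambda$, which fixes
\[ z=-\frac1{\lambda(\lambda+1)} . \]
Define polynomials in $z$ by $(\alpha_1,\beta_1)=(1,0)$ and
\begin{equation}\label{eq:ab}
(\alpha_{j+1},\beta_{j+1})=
\begin{cases}
(\alpha_j+z\beta_j,\ \beta_j) & \text{if } b_j=0,\\
(\alpha_j,\ \beta_j+\alpha_j) & \text{if } b_j=1 .
\end{cases}
\end{equation}
The degrees of $\alpha_j$ and $\beta_j$ are less than $j$, and $\alpha_j(0)=1$.

\begin{lemma}\label{lem:split}
With $X_j=x_1\cdots x_{j-1}$, we have
\[ D_j=X_j(\lambda\alpha_j-\beta_j),\qquad D_{j-1}=X_j\Bigl(\alpha_j-\frac{\beta_j}{\lambda+1}\Bigr). \]
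\end{lemma}
\begin{proof}
Both equations hold for $j=1$. Assume that they hold for $j$. By (\ref{eq:rec}),
\[ \frac{D_{j+1}}{X_{j+1}}=2(\lambda\alpha_j-\beta_j)-x_j\Bigl(\alpha_j-\frac{\beta_j}{\lambda+1}\Bigr),\qquad
\frac{D_j}{X_{j+1}}=\frac{\lambda\alpha_j-\beta_j}{x_j}. \]
For $x_j=\lambda$, these are $\lambda(\alpha_j+z\beta_j)-\beta_j$ and $\alpha_j+z\beta_j-\beta_j/(\lambda+1)$. For $x_j=\lambda+1$, they are $\lambda\alpha_j-(\alpha_j+\beta_j)$ and $\alpha_j-(\alpha_j+\beta_j)/(\lambda+1)$. \qed
\end{proof}

The quotient $\beta_n/\alpha_n$ is a continued fraction of Stieltjes type, whose terms can be found by the Euclidean algorithm.

\begin{theorem}\label{thm:inverse}
Given an integer polynomial of degree $n$, one can decide whether it is the characteristic polynomial of a threshold graph $G_b$, and if so find $b$, with $O(M(n)\log n)$ arithmetic operations and comparisons. With the FFT, this is $O(n\log^2n)$.
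\end{theorem}
\begin{proof}
First assume that the input is $D_n=\chi(G_b,\lambda)$. All its roots are real. By Descartes' rule and Lemma~\ref{lem:sign}, $w$ is the number of sign changes in the coefficients of $D_n(-\lambda)$. Since $X_n=\lambda^{n-1-w}(\lambda+1)^w$, Lemma~\ref{lem:split} gives
\[ \lambda^w(\lambda+1)^{n-1-w}D_n=\bigl(\lambda(\lambda+1)\bigr)^{n-1}\bigl(\lambda\alpha_n(z)-\beta_n(z)\bigr). \]
Expand the left side in the base $\lambda(\lambda+1)$. The digits are linear polynomials. The digit in position $n-1-i$ is $(-1)^i$ times the coefficient of $z^i$ in $\lambda\alpha_n-\beta_n$. This determines $\alpha_n$ and $\beta_n$.

Now put $U_j=s\beta_j(s^2)$ and $V_j=\alpha_j(s^2)$. We start with $(U_1,V_1)=(0,1)$, and the initial zeros of $b$ have no effect. By (\ref{eq:ab}), a run of $e$ ones adds $esV$ to $U$, and a run of $e$ zeros adds $esU$ to $V$. From the first run of ones onwards, the polynomial that is changed has the smaller degree before the run and the larger degree after it. So the Euclidean algorithm on $U_n$ and $V_n$ produces the quotients $es$, one for each run, in reverse order. The runs alternate, the first one consists of ones, and the number of initial zeros follows from $n$. Hence we obtain $b$.

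The base conversion and the computation of all Euclidean quotients take $O(M(n)\log n)$ operations \cite[Chaps.~9 and 11]{GG}. On an arbitrary input, we run the same procedure, and reject if it does not produce a sequence in $\{0,1\}^{n-1}$. Here each proposed run length is located in $[n]$ by binary search. If a sequence $b$ is produced, we compute $\chi(G_b,\lambda)$ with $O(M(n)\log n)$ operations by the product tree of \cite{FurerThreshold}, and compare it with the input. \qed
\end{proof}

\section{Identification by the Leading Coefficients}

By the first $k$ coefficients of $\chi(G,\lambda)$, we mean those of $\lambda^{n-1},\dots,\lambda^{n-k}$. By Newton's identities, they carry the same information as $\tr A,\dots,\tr A^k$, the numbers of closed walks of length at most $k$. We show that about $\sqrt n$ of them distinguish all threshold graphs. A similar square root bound is known for reconstructing a word from its subsequences \cite{KR}. This section concerns uniqueness only, and we claim no running time.

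For $n\ge2$, let
\[ h=\lceil\sqrt{n\ln n}\,\rceil,\qquad L=n/h+1,\qquad d=\lceil L\ln(4n)\rceil,\qquad k_0=2(4h+d). \]
Then $k_0=O(\sqrt{n\log n})$. The next proof treats the few large eigenvalues separately, as is common in the analysis of the conjugate gradient method \cite{AL}.

\begin{lemma}\label{lem:cancel}
Take two threshold graphs with at most $n$ vertices each. Let $\sigma$ be a signed measure supported on the numbers $\theta+1/2$, where $\theta$ is an eigenvalue of one of them. If $\int x^i\,d\sigma=0$ for $0\le i<k_0$, then for every $\tau\ge0$,
\[ \left|\int\frac{x}{x^2+\tau^2}\,d\sigma\right|\le\frac1{2n}\int\frac{|x|}{x^2+\tau^2}\,d|\sigma| . \]
\end{lemma}
\begin{proof}
Split the vertices of either graph into at most $h$ intervals of size at most $\lceil n/h\rceil$. The block diagonal part of $A$ has norm at most $n/h$. In the part above these blocks, columns from the same interval are equal. So the part outside the blocks has rank at most $2h$, and at most $2h$ eigenvalues exceed $n/h$ in absolute value. Hence the set $S$ of support points with $|x|>L$ has at most $4h$ elements. By Lemma~\ref{lem:sign}, all other support points satisfy $1/4\le x^2\le L^2$.

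Let $T_d$ be the Chebyshev polynomial of degree $d$, and put
\[ \psi(\mu)=\frac{L^2+1/4-2\mu}{L^2-1/4},\qquad
\pi_\tau(\mu)=\frac{T_d(\psi(\mu))}{T_d(\psi(-\tau^2))}\prod_{\xi\in S}\frac{\xi^2-\mu}{\xi^2+\tau^2}. \]
The map $\psi$ takes $[1/4,L^2]$ to $[-1,1]$, and
\[ T_d(\psi(-\tau^2))\ge T_d(\psi(0))\ge\frac12\Bigl(\frac{L+1/2}{L-1/2}\Bigr)^d\ge\frac12e^{d/L}\ge2n . \]
On $[1/4,L^2]$, the factors of the product lie in $[0,1]$. Also $\pi_\tau(\xi^2)=0$ for $\xi\in S$. Thus $|\pi_\tau(x^2)|\le1/(2n)$ on the support of $\sigma$.

Since $\pi_\tau(-\tau^2)=1$, the function $x(1-\pi_\tau(x^2))/(x^2+\tau^2)$ is a polynomial of degree less than $k_0$, and its integral vanishes. So we may insert the factor $\pi_\tau(x^2)$ into the integral on the left side without changing its value. \qed
\end{proof}

\begin{theorem}\label{thm:leading}
Let $n\ge2$. Two threshold graphs on $n$ vertices whose characteristic polynomials agree in the first $k_0=O(\sqrt{n\log n})$ coefficients are isomorphic. On the other hand, if $k(k+1)\log_2n<2(n-1)$, then there are two nonisomorphic threshold graphs on $n$ vertices that agree in the first $k$ coefficients.
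\end{theorem}
\begin{proof}
The second statement follows by counting. As $0\le\tr A^i<n^i$, the first $k$ coefficients take at most $n^{k(k+1)/2}$ values, while there are $2^{n-1}$ threshold graphs.

For the first statement, let the graphs be $G_b$ and $G_{b'}$, and mark the quantities of $G_{b'}$ with primes. Apply Lemma~\ref{lem:cancel} to the difference of the counting measures of the two shifted spectra. Integrate over $\tau$, using $\int_0^\infty x/(x^2+\tau^2)\,d\tau=\frac\pi2\sgn x$. This gives $|\int\sgn x\,d\sigma|\le1$. By Lemma~\ref{lem:sign}, the integral is $2(w'-w)$. Hence $w=w'$ and $X_n=X'_n$.

In the following, $O(\cdot)$ refers to Laurent expansions at $\lambda=\infty$. The function $F=D_n/X_n$ satisfies $F-F'=O(\lambda^{-k_0})$. By Lemma~\ref{lem:split} and the symmetry of $z$,
\[ \alpha_n=\frac{F(\lambda)-F(-1-\lambda)}{2\lambda+1},\qquad\beta_n=\lambda\alpha_n-F(\lambda). \]
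So $\alpha_n-\alpha_n'$ and $\beta_n-\beta_n'$ are both $O(\lambda^{-k_0})$.

Suppose that $b\ne b'$, and let $j$ be the largest index with $b_j\ne b'_j$. Undoing the common steps of (\ref{eq:ab}) preserves the error bound. Therefore $\alpha_{j+1}-\alpha'_{j+1}$ and $\beta_{j+1}-\beta'_{j+1}$ are $O(\lambda^{-k_0})$ as well. In the quotient
\[ g(\lambda)=\frac{D_j}{D_{j+1}}=\frac{\alpha_{j+1}-\beta_{j+1}/(\lambda+1)}{\lambda\alpha_{j+1}-\beta_{j+1}}, \]
the numerator on the right is $1+O(\lambda^{-1})$ and the denominator is $\lambda+O(1)$. Hence $g-g'=O(\lambda^{-k_0-1})$.

By Cramer's rule, $g$ is the last diagonal entry of the resolvent of the subgraph induced by $[j+1]$. So $g(\lambda)=\int d\rho(\theta)/(\lambda-\theta)$ for a probability measure $\rho$ on the eigenvalues of this threshold graph. The bound on $g-g'$ says that $\rho$ and $\rho'$ have the same moments of order less than $k_0$. Apply Lemma~\ref{lem:cancel} with $\tau=0$ to the measure $\rho-\rho'$, shifted by $1/2$. Its total variation is at most 2, and $1/|x|\le2$ on its support. We obtain
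\[ |g(-1/2)-g'(-1/2)|\le2/n\le1 . \]
But $b_j\ne b_j'$, so this difference is at least $4/3$ by Lemma~\ref{lem:sign}. This contradiction shows that $b=b'$. \qed
\end{proof}

\section{Open Problems}

Our trees have small diameter but large degrees. Is the inverse problem still NP-complete for trees of bounded degree, or for caterpillars? What is the smallest diameter for which it is hard? One can also ask about the Laplacian spectrum of a tree, to which our construction does not apply.

For threshold graphs, the two bounds of Theorem~\ref{thm:leading} differ by a factor of order $\log n$. We have also not settled the question of \cite{FurerThreshold} whether a logarithmic factor can be saved in computing the characteristic polynomial. Theorem~\ref{thm:inverse} raises the same question for the inverse direction.

\end{document}
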